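# Model-Free Aggregative Optimization of a Smooth Convex Total Cost with Communication Polylogarithmic in Dimension and Conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In aggregative cooperative optimization, $N$ agents minimize the average of private costs that are coupled through a $d$-dimensional aggregate. We study how many bits they must exchange when they can only evaluate their own functions. We assume that the total cost is convex and smooth on a box, that the local functions are bounded, and that the local costs are Lipschitz in the aggregate. The local functions may be nonconvex and nondifferentiable.

We give a deterministic algorithm whose communication is polynomial in $N$ and $d$, and polylogarithmic in the number of variables, the regularity constants and the inverse accuracy. It follows from a general reduction of smooth convex minimization to deterministic distributed evaluation. For fixed $N$ and $d$, each agent makes quasi-polynomially many local evaluations. If the local functions are also smooth, a variant makes polynomially many for fixed $d$. Smoothness of the total cost cannot be dropped: without it, two agents with a planar aggregate may need a number of bits linear in the number of variables.

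## I. Introduction

Many multi-agent problems couple long private decision vectors through a few shared quantities, such as a barycenter or a total demand. Aggregative cooperative optimization [2] models them as

$$
\min_x\ f(x):=\frac1N\sum_{i=1}^N\tilde f_i(x_i,\sigma(x)),\qquad \sigma(x):=\frac1N\sum_{i=1}^N\phi_i(x_i)\in\mathbb R^d. \tag{1}
$$

Convexity is usually required only of the total cost $f$. Mehrnoosh, Speciale, Brumali, Notarstefano and Bianchin [1] also require smoothness only of $f$, and they allow the agents to use function values alone.

Their algorithm, `ARGFree`, exploits the fact that the network can *evaluate* $f$ by averaging $d+1$ numbers, whatever the number $n$ of variables. *Minimizing* $f$ appears to be far more expensive. The stepsize in [1] is at most of order $1/(nL)$, where $L$ is the smoothness constant. The stated iteration bound therefore grows with $n$ and with the condition number. We ask whether communication must grow in this way.

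One cannot simply run a cutting-plane method on the aggregate, because the problem need not be convex in that variable. For example, let $\sigma(x)=\theta(x_1)$ for a bi-Lipschitz homeomorphism $\theta$ of the plane, and let a second agent hold the cost $\|\theta^{-1}(\sigma)-a\|^2$. The total cost is a convex quadratic, but its sublevel sets in the aggregate can be spirals.

Our algorithm, Aggregative Hull Reweighting (`AHR`), uses convexity in the decision variables instead. Each agent prepares a finite list of candidate decisions and proposes a few of them. The network minimizes $f$ over the product of the convex hulls of the proposals. Because $f$ is smooth, the result has an optimality certificate that is much shorter than the number of proposals. Such a short certificate must also apply to most of the candidates that were not proposed. Each agent then increases the weights of the exceptions, and the process repeats.

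*a) Related work.* Three lines of research are relevant.

*Aggregative and gradient-free methods.* Gradient tracking [2] and its accelerated versions [3] converge linearly, with rates governed by the condition number. They require differentiable local functions. Unknown costs are treated by learning in [4] and by random perturbations in [1], [5]. The bounds in [1], [5] grow polynomially with the dimension.

*Communication complexity.* Tsitsiklis and Luo [6] proved a lower bound linear in the dimension for two agents that share a decision vector. The closest bounds without polynomial dependence on conditioning are those of Dong et al. [7] and Ghadiri et al. [8]. They concern sums of *convex* functions coupled through shared coordinates. To our knowledge, when only the total cost in (1) is convex and the aggregator is nonlinear, all earlier communication bounds grow as a power of $n$, of the condition number, or of the inverse accuracy.

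*Techniques.* The reweighting rule is Clarkson's [9], which has been used for distributed linear programming; see [10], [11]. Minimizing over hulls of proposals is simplicial decomposition [12]. That short certificates generalize is the Occam argument [13]. Substitution of inputs and majority answering are standard in communication complexity [14]. What is new here is a certificate built from function values whose length does not depend on the number of proposals, and its use in place of local convexity.

*b) Contributions.* We prove four results.

1. A smooth convex function on a box that $N$ agents can evaluate accurately and deterministically, with $k$ bits each, can be minimized with a number of evaluations polynomial in $N$, $k$ and a logarithmic factor (Theorem 7).
2. For (1), with a smooth convex total cost, bounded local functions and costs Lipschitz in the aggregate, this gives $N^7d^6$ times a polylogarithm bits per link (Theorem 8). The number of local evaluations is quasi-polynomial for fixed $N,d$.
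3. No such bound holds for nonsmooth $f$, even with randomization and $N=d=2$ (Theorem 9).
4. If the local functions are smooth too, polynomially many local evaluations suffice for fixed $d$ (Theorem 10).

These are complexity results. The exponents are large, the oracles are noiseless, and local arithmetic is not counted. We do not claim that the algorithms are practical.

*c) Organization.* Section II states the problem. Sections III and IV present the two algorithms and their guarantees, which Section V proves. Section VI gives applications and Section VII concludes. Two auxiliary proofs are in the appendices.

*d) Notation.* We write $[R]=\{1,\dots,R\}$ and $t_+=\max\{t,0\}$. The norm $\|\cdot\|$ is Euclidean, $\nabla_i$ is the gradient with respect to $x_i$, and $\Delta$ is the probability simplex in $\mathbb R^R$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. All unspecified choices are made by fixed deterministic rules.

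## II. Problem setting

### A. Problem formulation

Agent $i$ chooses $x_i\in X_i=[0,1]^{n_i}$, where $n_i\ge1$. Put $n=\sum_i n_i$, $X=\prod_iX_i$ and $f^*=\min_X f$. A point $x\in X$ is an *$\varepsilon$-minimizer* if $f(x)\le f^*+\varepsilon$. Throughout, $0<\varepsilon\le1$. We keep the two requirements of [1].

**(R1)** No agent transmits its decision or a description of its functions.

**(R2)** Agent $i$ accesses $\phi_i$ and $\tilde f_i$ only by evaluating them at points of its choice.

As in [1], (R1) restricts the messages and is not a cryptographic guarantee.

**Assumption 1** (*Communication graph*). The digraph is strongly connected. Spanning trees directed toward and away from agent 1 are fixed in advance. □

**Assumption 2** (*Costs*). There are constants $L,\Lambda\ge1$ such that:

- **(A2a)** $f$ is convex on $X$ and has an $L$-Lipschitz gradient.
- **(A2b)** $\phi_i$ maps $X_i$ into $[-\Lambda,\Lambda]^d$. On $X_i\times[-\Lambda,\Lambda]^d$ we have $|\tilde f_i|\le\Lambda$ and $|\tilde f_i(x_i,s)-\tilde f_i(x_i,s')|\le\Lambda\|s-s'\|_\infty$. □

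On a box, this is weaker than Assumption 2 of [1]. An unconstrained problem is covered, after rescaling, once a box containing a minimizer is known. The agents know $N,d,n,L,\Lambda$ and $\varepsilon$. We set

$$
\mathcal L:=\log_2(2NdnL\Lambda/\varepsilon).
$$

**Problem 1.** Under (R1)–(R2), have each agent output its block of an $\varepsilon$-minimizer, using a number of bits polynomial in $N$, $d$ and $\mathcal L$. □

### B. Preliminaries

*a) Evaluation schemes.* A *$k$-bit scheme* consists of $k$ slots, each designated in advance for sending or receiving.

- In a sending slot, each agent emits one bit. It depends on the agent's own functions, its decision, and the bits it has seen in this run.
- In a receiving slot, each agent is handed one bit. It is a fixed function of all the bits sent so far in this run. The agents need not know that function.

The $k$ bits that an agent sends or receives form its *view*. The scheme has *accuracy $\eta$* if, at every $x\in X$, all agents read from their views the same number $F(x)$, and $|F(x)-f(x)|\le\eta$.

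We also use procedures made of a fixed number of runs, in which agent $i$ starts from a private input $c_i$. Its concatenated views form its *record*. An input *fits* a binary word $\rho$ if the agent, holding that input and fed the received bits of $\rho$, emits the sent bits of $\rho$. The agent can test this without communicating. In a single run, the input is the decision $x_i$.

**Lemma 1** (*Substitution; see* [14]). Suppose inputs $(c_i)$ produce records $(\rho_i)$. If $c_i'$ fits $\rho_i$ for every $i$, then $(c_i')$ produces the same records. □

This follows by induction over the slots. In particular, $F(y)=F(x)$ whenever each $y_i$ fits the view of agent $i$ at $x$.

*b) Two known results.*

**Lemma 2** (*Grünbaum* [15]). A hyperplane through the centroid of a convex body leaves at most a fraction $1-1/e$ of the volume on either side. □

**Lemma 3** (*Disjointness* [16], [17]). Two parties hold $A,B\subseteq[M]$, with the promise $|A\cap B|\le1$. Any randomized protocol that decides whether $A\cap B=\emptyset$ with success probability $2/3$ uses $\Omega(M)$ bits in the worst case. □

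## III. The `AHR` algorithm: design and guarantees

### A. The `AHR` algorithm

The algorithm needs only (A2a) and an evaluation scheme. Let $K\ge\max\{Ln,\ \max_Xf-f^*\}$ be known, and set

$$
\ell=k\big(1+N(k+2)\big),\qquad R=3N\ell,\qquad \gamma=\frac{\varepsilon}{5N}. \tag{2}
$$

The step $h$ and the accuracy $\eta$ must satisfy

$$
1/h\in\mathbb Z,\qquad 1/h\ge 50K^2R^4/\gamma^2,\qquad \eta\le h^2. \tag{3}
$$

In this section, $h$ is the largest value allowed by the first two conditions. There are three subroutines.

*Candidate search.* Consider a finite graph whose vertices represent points of $X_i$. Agent $i$ stores one vertex. As long as some neighbor of a stored vertex fits a word in $\{0,1\}^k$ that no stored vertex fits, the agent stores that neighbor. This requires no communication.

The *candidate set* $C_i$ is the result of this search on the grid $X_i\cap(h\mathbb Z)^{n_i}$, where neighbors differ by $h$ in one coordinate.

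**Lemma 4** (*Candidates*). On any finite graphs, each agent stores at most $2^k$ vertices. Let $x^\circ$ minimize $F$ over the product of the stored sets. If $x'$ arises from $x^\circ$ by moving one agent to a neighbor, then $f(x')\ge f(x^\circ)-2\eta$. For the sets $C_i$, we have $f(x^\circ)\le f^*+\gamma$. □

*Hull minimization.* Suppose agent $i$ privately holds proposals $y_{i1},\dots,y_{iR}\in X_i$. Let $Y=\prod_i\operatorname{conv}\{y_{i1},\dots,y_{iR}\}$. The *slopes* at $z\in Y$ are

$$
a_{ir}(z):=\langle\nabla_if(z),\,y_{ir}-z_i\rangle .
$$

Let $\Delta_h$ be the set of points of $\Delta$ whose entries are multiples of $h^2$.

**Lemma 5** (*Hull minimization*). Let $R\ge\max\{N,2\}$ and assume (3).

(i) With $O(N^2R^2\log(1/h))$ runs, the agents find $\lambda_i\in\Delta_h$ such that the point $z$ with blocks $z_i=\sum_r\lambda_{ir}y_{ir}$ satisfies

$$
f(z)-\min_Yf\le10NKh\le\gamma^2/(2K).
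$$

(ii) At any $z\in Y$ with $f(z)-\min_Yf\le\gamma^2/(2K)$, all slopes are at least $-\gamma$. □

*Slope procedure.* Measuring each slope separately would give records longer than $R$, which would defeat the reweighting argument. The next lemma avoids this.

**Lemma 6** (*All slopes from a short record*). Let agent $i$ hold $c_i=(y_{i1},\dots,y_{iR},\lambda_i)\in X_i^R\times\Delta$, and put $z_i=\sum_r\lambda_{ir}y_{ir}$. There is a deterministic procedure of $1+N(k+2)$ runs, the first at $z$, with the following property. From $c_i$ and its $\ell$-bit record $\rho_i$, agent $i$ computes numbers $\hat a_r(c_i,\rho_i)$ such that

$$
|\hat a_r(c_i,\rho_i)-a_{ir}(z)|\le\gamma\qquad\text{for all } r\in[R]. \qquad\square
$$

A word $\rho\in\{0,1\}^\ell$ *clears* a candidate $y\in C_i$ if there are $c=(y_1,\dots,y_R,\lambda)\in C_i^R\times\Delta_h$ and $r\in[R]$ such that

$$
c\text{ fits }\rho,\qquad y_r=y,\qquad \hat a_r(c,\rho)\ge-2\gamma. \tag{4}
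$$

The input $c$ need not be the one that the agent actually used, and different candidates may be cleared through different inputs. Let $U_i(\rho)$ be the set of candidates that $\rho$ does not clear. Agent $i$ can compute all these sets alone.

Given positive weights $w_i$ on $C_i$, call a set *heavy* if it carries more than a fraction $1/(4N)$ of the total weight. A *net* is a list of $R$ candidates, possibly with repetitions, that meets every heavy $U_i(\rho)$.

A net always exists. Indeed, $R$ independent samples drawn according to $w_i$ miss a given heavy set with probability at most $e^{-R/(4N)}=e^{-3\ell/4}<2^{-\ell}$, and there are only $2^\ell$ words.

> **Algorithm 1: `AHR` (agent $i$)**
>
> *Initialization:* compute $C_i$ and set $w_i\equiv1$.
>
> Repeat for $T=2Nk$ epochs:
>
> 1. Choose a net $y_{i1},\dots,y_{iR}$ as the proposals.
> 2. Take part in hull minimization, obtaining $\lambda_i$ and $z_i$.
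> 3. Take part in the slope procedure, obtaining $\rho_i$ and $F(z)$.
> 4. Double the weight of every candidate in $U_i(\rho_i)$.
>
> *Result:* the block $z_i$ from the first epoch attaining the smallest $F(z)$.

### B. Guarantees for `AHR`

**Theorem 7** (*Minimization reduces to evaluation*). Let $f$ be any function satisfying (A2a). Suppose that it has a $k$-bit scheme of accuracy $\eta\le h^2$, with $h$ given by (2)–(3). Then `AHR` returns an $\varepsilon$-minimizer. Its only communication consists of

$$
O\!\left(N^7k^5\log(2NkK/\varepsilon)\right)
$$

runs of the scheme. □

For aggregative costs, this solves Problem 1.

**Theorem 8** (*Aggregative optimization*). Under Assumptions 1–2, `AHR` can be implemented subject to (R1)–(R2) so that it deterministically returns an $\varepsilon$-minimizer with

$$
O(N^7d^6\mathcal L^7)\quad\text{bits per link}
$$

and $\exp(O(N^2d^3\mathcal L^3))$ oracle calls per agent. □

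If $f$ is $\mu$-strongly convex, taking $\varepsilon=\min\{1,\mu\delta^2/2\}$ gives a point within distance $\delta$ of the minimizer. The condition number thus affects communication only through its logarithm.

Some dependence on $d$ and $\log(1/\varepsilon)$ is unavoidable. If $\sigma(x)=x_1\in[0,1]^d$ and a second agent holds $\|\sigma-a\|^2$, the first agent must learn $a$ to within $O(\sqrt\varepsilon)$. For small $\varepsilon$, this takes $\Omega(d\log(1/\varepsilon))$ bits.

Although $L$ enters only logarithmically, smoothness is essential.

**Theorem 9** (*Nonsmooth total costs*). For each $M\ge4$ there is a family of problems (1) with $N=d=2$ and $n=M+1$ that has the following properties. All local functions are Lipschitz, (A2b) holds with $\Lambda=O(M)$, and $f$ is strongly convex but need not be differentiable. For $\varepsilon=1/(2M)$, every randomized protocol that returns an $\varepsilon$-minimizer with probability $2/3$ needs $\Omega(n)=\Omega(1/\varepsilon)$ bits in the worst case. This holds even with unlimited local computation. □

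## IV. The `AHR-P` algorithm: polynomially many local evaluations

### A. The `AHR-P` algorithm

The main local expense of `AHR` is the search over all inputs $c$ in (4). We can avoid it when the local functions are smooth, as gradient-based methods assume.

**Assumption 3** (*Smooth local functions*). On the domains in (A2b), all first partial derivatives of $\phi_i$ and $\tilde f_i$ exist, are bounded by $\Lambda$, and are $\Lambda$-Lipschitz in the maximum norm. □

The slope procedure is now replaced by one *gradient run*, described in Section V-F. It also uses only function values. Its record $\rho_i$ has length $\ell\le2k$ and gives both $F(z)$ and an estimate $\hat g_i(z_i,\rho_i)$ of $\nabla_if(z)$. We again take $R=3N\ell$.

Each agent keeps a finite *pool* $P_i\subset X_i$, initially empty. A word $\rho$ now clears $y\in C_i$ if some $u\in P_i$ fits $\rho$ and satisfies

$$
\langle\hat g_i(u,\rho),\,y-u\rangle\ge-2\gamma. \tag{5}
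$$

> **Algorithm 2: `AHR-P` (agent $i$)**
>
> Use Algorithm 1, with each epoch replaced by the following steps.
>
> 1. Choose a net. Apply the candidate search to the vertices $\lambda\in\Delta\cap(h\mathbb Z)^R$, which represent the points $\sum_r\lambda_ry_{ir}$. Neighbors differ by a transfer of mass $h$ between two entries. Add the resulting set of points $Z_i$ to $P_i$. If any $U_i(\rho)$ has changed, repeat this step.
> 2. Take part in hull minimization, obtaining $z_i$. Let $\bar z_i$ be a point of $Z_i$ nearest to $z_i$.
> 3. Take part in a gradient run at $\bar z$, obtaining $\rho_i$ and $F(\bar z)$.
> 4. Double the weight of every candidate in $U_i(\rho_i)$.
>
> *Result:* the block $\bar z_i$ from the first epoch attaining the smallest $F(\bar z)$.

### B. Guarantees for `AHR-P`

**Theorem 10** (*Polynomial local evaluations for fixed $d$*). Let Assumptions 1–3 hold. With the regularization and parameters of Section V-F, `AHR-P` satisfies (R1)–(R2) and deterministically returns an $\varepsilon$-minimizer. It uses

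$$
O(N^5d^4\mathcal L^5)\quad\text{bits per link}
$$

and $(2NdnL\Lambda/\varepsilon)^{O(d)}$ oracle calls per agent. □

Neither the local costs nor the maps $\phi_i$ are assumed to be convex.

## V. Analysis of the algorithms

We repeatedly use one consequence of (A2a). If $x,x+v\in X$ and $\|v\|\le t\sqrt n$, then

$$
0\le f(x+v)-f(x)-\langle\nabla f(x),v\rangle\le Kt^2/2. \tag{6}
$$

### A. Proof of Lemma 4

The first stored vertex fits at least one word, and each later one fits a new word. Hence at most $2^k$ are stored.

Let $x'$ arise by moving agent $i$ to a neighbor, and consider the run at $x'$. The point $x_i'$ fits the view of agent $i$. Since the search has stopped, some stored vertex fits that view too. The other blocks of $x'$ are already stored.

By Lemma 1, the value $F(x')$ is attained on the product of the stored sets. Thus $F(x')\ge F(x^\circ)$, and $f(x')\ge f(x^\circ)-2\eta$.

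For the grid, let $e$ be a signed coordinate vector with $x^\circ+he\in X$. Smoothness and $\eta\le h^2$ give

$$
\langle\nabla f(x^\circ),e\rangle\ge-2h-Lh/2.
$$

For a minimizer $x^*$, the vector $x^*-x^\circ$ is a combination of at most $n$ such vectors, with coefficients in $[0,1]$. By convexity,

$$
f(x^\circ)-f^*\le n(2h+Lh/2)\le3Kh\le\gamma. \qquad\blacksquare
$$

### B. Proof of Lemma 6

We need the following fact, proved in Appendix B.

**Lemma 11** (*Dense families of subset sums*). Let $R\ge k+1$, and let $\mathcal S$ be a family of at least $2^{R-k}$ subsets of $[R]$. There is a set $J\subseteq[R]$ of size $k+1$ with the following property. If $v\in\mathbb R^R$ satisfies $|\sum_{r\in S}v_r|\le1$ for all $S\in\mathcal S$, and $|v_r|\le1$ for all $r\in J$, then $\|v\|_\infty\le7R^2$. □

The procedure first evaluates $F(z)$. The agents then take turns of $k+2$ runs each. During the turn of agent $i$, every other agent $j$ uses $z_j$. For $S\subseteq[R]$, put

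$$
z_i^S=z_i+h\sum_{r\in S}(y_{ir}-z_i).
$$

This point belongs to $X_i$, because $hR\le1$. Let $F_S$ be the value of $F$ when agent $i$ uses $z_i^S$.

In the first run of its turn, agent $i$ does not commit to a set $S$. It begins with all $2^R$ subsets. In each sending slot, it emits a bit prescribed by at least half of the remaining subsets and discards the others.

A family $\mathcal S$ of at least $2^{R-k}$ subsets survives. The run is identical to an ordinary run with $z_i^S$, for every $S\in\mathcal S$. The agent therefore learns $F_S$ for all these sets at once.

The agent next chooses $J$ by Lemma 11. It spends its other $k+1$ runs on the values $F_{\{r\}}$, $r\in J$.

By (6), the true slopes $a_r=a_{ir}(z)$ satisfy

$$
\left|\sum_{r\in S}a_r-\frac{F_S-F(z)}h\right|\le\frac{2\eta}h+\frac{KhR^2}2\le\xi:=3KR^2h \tag{7}
$$

for all $S\in\mathcal S$ and all $S=\{r\}$ with $r\in J$.

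The agent chooses any vector $\hat a$ for which the left-hand sides of (7) are at most $\xi$. On a hypothetical record that admits no such vector, it sets $\hat a=0$. In an actual execution one always exists. Applying Lemma 11 to $(\hat a-a)/(2\xi)$ gives

$$
\|\hat a-a\|_\infty\le14R^2\xi=42KR^4h\le\gamma. \qquad\blacksquare
$$

### C. Proof of Theorem 7

Fix $x^\circ\in\prod_iC_i$ as in Lemma 4.

*Step 1: total weights grow slowly.* By Lemma 5, all slopes at the point $z$ of an epoch are at least $-\gamma$. By Lemma 6, their estimates are at least $-2\gamma$. The actual input of agent $i$ therefore shows, through (4), that $\rho_i$ clears every member of its net.

Thus $U_i(\rho_i)$ misses the net and cannot be heavy. In each epoch, the total weight of each agent grows by a factor of at most $1+1/(4N)$.

*Step 2: some epoch clears every block of $x^\circ$.* Otherwise, at least one of the weights $w_i(x_i^\circ)$ doubles in each epoch. After $T=2Nk$ epochs,

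$$
2^T\le\prod_iw_i(x_i^\circ)\le2^{Nk}\left(1+\frac1{4N}\right)^{NT}\le2^{Nk}e^{T/4}<2^{Nk+T/2}=2^T.
$$

This is a contradiction.

*Step 3: that epoch has a nearly optimal value.* For each $i$, choose an input $c_i'$ through which $\rho_i$ clears $x_i^\circ$. Let $z_i'$ be the convex combination specified by $c_i'$.

By Lemma 1, the slope procedure on $(c_1',\dots,c_N')$ produces the same records $(\rho_i)$. In particular, $F(z')=F(z)$. Lemma 6 applies to this execution as well. Together with (4), it gives

$$
\langle\nabla_if(z'),\,x_i^\circ-z_i'\rangle\ge-3\gamma\qquad\text{for every }i.
$$

All these inequalities concern the same joint point $z'$. Summing them and using convexity of $f$ yields $f(z')\le f(x^\circ)+3N\gamma$. Since $2\eta\le\gamma$, the output $\hat x$ satisfies

$$
f(\hat x)\le F(z)+\eta\le f(z')+2\eta\le f^*+\gamma+3N\gamma+2\eta\le f^*+\varepsilon .
$$

*Step 4: number of runs.* We have $R=O(N^2k^2)$ and $\log(1/h)=O(\log(2NkK/\varepsilon))$. Each of the $2Nk$ epochs uses $O(N^2R^2\log(1/h))$ runs, which gives the stated bound. ∎

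### D. Proof of Theorem 8

Divide $[-\Lambda,\Lambda]$ into $2^b$ equal intervals and round to their midpoints. The rounding error is at most $\Lambda2^{-b}$. Use the following scheme.

1. Each agent sends its rounded $\phi_i(x_i)$ and receives the rounded average $\hat s$.
2. Each agent sends its rounded $\tilde f_i(x_i,\hat s)$ and receives the rounded average $F(x)$.

The views have $k=2(d+1)b$ bits. We have $\|\hat s-\sigma(x)\|_\infty\le2\Lambda2^{-b}$, so (A2b) gives accuracy $\eta=4\Lambda^22^{-b}$.

Take $K=\max\{Ln,2\Lambda\}$. By (2)–(3), $\log(1/h)=O(\mathcal L+\log b)$. The requirement $\eta\le h^2$ reads

$$
b\ge2+2\log_2\Lambda+2\log_2(1/h).
$$

It holds for $b=\lceil c\mathcal L\rceil$ with a sufficiently large absolute constant $c$. Hence $k=O(d\mathcal L)$, and Theorem 7 uses $O(N^7d^5\mathcal L^6)$ runs.

To compute an average, the agents add the interval indices along the tree directed toward agent 1. The rounded result returns along the other tree. Each link carries $O(d(b+\log N))=O(d\mathcal L)$ bits per run. Partial sums are used only for relaying, so they need not be included in the views. This proves the communication bound.

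The behavior of agent $i$ at one point, for all possible received bits, is determined by one call to $\phi_i$ and at most $2^k$ calls to $\tilde f_i$. The candidate search examines at most $(2n_i+1)2^k$ points. Test (4) examines at most

$$
2^{kR}(1+h^{-2})^R\,2^R
$$

points of the form $z_i^S$. Hull minimization adds two calls per run. The total is $\exp(O(Rk))=\exp(O(N^2d^3\mathcal L^3))$. ∎

### E. Proof of Theorem 9

Agent 1 holds $A\subseteq[M]$ and chooses $u\in[0,1]^M$. Agent 2 holds $B\subseteq[M]$ and chooses $t\in[0,1]$. Assume $|A\cap B|\le1$, and interpret empty maxima as zero. Define

$$
m(u)=\max_{j\in A}u_j,\qquad q_j(u)=\Big(u_j-\max_{l\in A\setminus\{j\}}u_l\Big)_+\quad(j\in A).
$$

At most one $q_j(u)$ is positive.

Let $v_j\in\mathbb R^2$ be the unit vector at angle $2\pi j/M$. Set $\phi_1(u)=2\sum_{j\in A}q_j(u)v_j$ and $\phi_2=0$. The aggregate then lies on a star with $M$ rays. Similar collapsing maps occur in topological combinatorics [18, Sec. 5]. Define

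$$
p_B(s)=\max_{j\in B}\big(\|s\|-M\operatorname{dist}(s,\mathbb R_{\ge0}v_j)\big)_+ .
$$

A point $s$ on one ray is at distance at least $\|s\|\sin(2\pi/M)\ge4\|s\|/M$ from every other ray. Hence $p_B(\sigma)=\sum_{j\in A\cap B}q_j(u)$. Choose the costs

$$
\tilde f_1=2m(u)-\frac2M\sum_{j\in A}u_j+\frac{\|u\|^2}{2M},\qquad
\tilde f_2=-2p_B(s)+\frac{t^2}{2M}.
$$

All local functions are $O(M)$-Lipschitz. Replacing $p_B$ by $\min\{p_B,1\}$ leaves $f$ unchanged and gives (A2b) with $\Lambda=O(M)$. Since $|A\cap B|\le1$,

$$
f(u,t)=\max_{j\in A\setminus B}u_j-\frac1M\sum_{j\in A}u_j+\frac{\|u\|^2+t^2}{4M},
$$

which is strongly convex.

Suppose $A\cap B=\{j\}$. Taking for $u$ the $j$th coordinate vector, and $t=0$, shows that $f^*\le-3/(4M)$. Every $\varepsilon$-minimizer therefore has negative cost. On the other hand, $m(u)\ge M^{-1}\sum_{l\in A}u_l$ implies $f(u,t)\ge-q_j(u)$. Thus $q_j(u)>0$ at every $\varepsilon$-minimizer.

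After optimizing, agent 1 sends the index with $q_j(u)>0$, if there is one. Agent 2 reports whether it belongs to $B$. This decides disjointness with probability at least $2/3$, using $O(\log M)$ extra bits. Lemma 3 completes the proof. ∎

### F. Proof of Theorem 10

*Regularization and parameters.* Add $N\varepsilon\|x_i\|^2/(2n)$ to $\tilde f_i$. This changes $f$ by at most $\varepsilon/2$ and makes it $\mu$-strongly convex, with $\mu=\varepsilon/n$. It suffices to solve the new problem to accuracy $\varepsilon/2$.

We rename that accuracy $\varepsilon$, replace $L$ by $L+1$, and replace $\Lambda$ by $\Lambda+N$ in all bounds. Aggregates are still rounded within their original cube. These changes multiply $\mathcal L$ by at most a constant.

By the chain rule,

$$
\nabla_if(z)=\frac1N\left[\nabla_{x_i}\tilde f_i(z_i,\sigma(z))+D\phi_i(z_i)^\top p\right],\qquad
p=\frac1N\sum_j\nabla_s\tilde f_j(z_j,\sigma(z)). \tag{8}
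$$

In particular, $\|\nabla f\|\le G:=2d\Lambda^2\sqrt n$. Take $K=\max\{Ln,2\Lambda\}$. Choose the largest $h$ satisfying the first two conditions of (3) and

$$
10NKh+2G\sqrt{20NKh/\mu}\le\gamma^2/(2K). \tag{9}
$$

We still have $\log(1/h)=O(\mathcal L+\log b)$. Thus $b=\lceil c\mathcal L\rceil$ again gives $\eta\le h^2$ for large $c$.

*The gradient run.* Run the scheme of Section V-D. Each agent then estimates its partial derivatives at $z_i$ and $\hat s$ by one-sided differences of step $2^{-b}$, taken inside the domain. It sends its rounded estimate of $\nabla_s\tilde f_i$ and receives the rounded average. The record has $\ell=k+2db\le2k$ bits.

Substituting the estimates in (8) defines $\hat g_i$. The entrywise errors are at most:

- $3\Lambda^22^{-b}$ for the derivatives of $\tilde f_i$;
- $\Lambda2^{-b}$ for the derivatives of $\phi_i$;
- $5\Lambda^22^{-b}$ for $p$.

Hence, for large $c$, all $z\in X$ and all $y\in X_i$,

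$$
|\langle\hat g_i-\nabla_if(z),\,y-z_i\rangle|\le9nd\Lambda^32^{-b}\le\gamma. \tag{10}
$$

*The sets $Z_i$ contain a nearly optimal point of $Y$.* Let $z^\circ$ minimize $F$ on $\prod_iZ_i$, with stored coefficients $\lambda_i^\circ$. Lemma 4 and (6) give

$$
a_{ir}(z^\circ)-a_{ir'}(z^\circ)\ge-3Kh\qquad\text{whenever }\lambda^\circ_{ir'}>0 .
$$

Average over $r'$ with weights $\lambda^\circ_{ir'}$. Since $\sum_{r'}\lambda^\circ_{ir'}a_{ir'}(z^\circ)=0$, every slope at $z^\circ$ is at least $-3Kh$. Convexity gives $f(z^\circ)-\min_Yf\le3NKh$.

By strong convexity, both $z^\circ$ and the output $z$ of hull minimization lie within $\sqrt{20NKh/\mu}$ of the minimizer over $Y$. The nearest-point rule gives

$$
\|\bar z-z\|\le\|z^\circ-z\|\le2\sqrt{20NKh/\mu}.
$$

By (9), $f(\bar z)-\min_Yf\le\gamma^2/(2K)$. Lemma 5(ii) shows that all slopes at $\bar z$ are at least $-\gamma$.

*Correctness.* When step 1 of Algorithm 2 ends, the proposals form a net for the current pool, and $\bar z_i\in Z_i\subseteq P_i$. By (5) and (10), the record $\rho_i$ clears the whole net. Steps 1 and 2 of Section V-C therefore apply.

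Consider an epoch that clears every $x_i^\circ$, and choose pool points $z_i'$ that verify (5) for them. By Lemma 1, the gradient run at $z'$ has the same records. Thus $F(z')=F(\bar z)$, and (10) gives $\langle\nabla_if(z'),x_i^\circ-z_i'\rangle\ge-3\gamma$. The accuracy bound follows as in Step 3.

*Cost.* Now $R=O(Nk)$. The $2Nk$ epochs use $O(N^5k^3\mathcal L)$ runs, each costing $O(k)$ bits per link. This is $O(N^5d^4\mathcal L^5)$ bits.

The sets $U_i(\rho)$ only shrink, and their sizes initially sum to at most $2^{\ell+k}$. Step 1 is therefore executed at most $T+2^{\ell+k}$ times in total. Each execution examines at most $(R^2+1)2^k$ points. Determining the behavior at one point, for all records, takes $O((n_i+d)2^\ell)$ calls.

Including the initial search and the online runs, each agent makes $2^{O(k)}=(2NdnL\Lambda/\varepsilon)^{O(d)}$ calls. ∎

## VI. Illustrative applications

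In each example, the total cost must be smooth and convex on a box.

*(Trajectory planning)* A few robots choose finely discretized trajectories. They interact through a fixed number of nonlinear summaries, such as average energy use or exposure. Suppose (A2b) holds and the constants grow polynomially under refinement. By Theorem 8, communication then grows only polylogarithmically with the number of time steps.

*(Markets with an unknown tariff)* An operator minimizes $\Psi(x,p(\sigma(x)))$. It can evaluate $\sigma$ and $\Psi$ privately, but must query an external tariff $p$ with $d$ inputs and $q$ outputs. Suppose all three maps are bounded by $\Lambda$, that $p$ is $\Lambda$-Lipschitz on $[-\Lambda,\Lambda]^d$, and that $\Psi$ is $\Lambda$-Lipschitz in its second argument.

The operator sends the rounded aggregate, receives the rounded tariff, and announces the rounded cost. This is a scheme with $N=1$ and $k=O((d+q)\mathcal L)$, where $d+q$ replaces $d$ in $\mathcal L$. Theorem 7 needs $O((d+q)^5\mathcal L^6)$ tariff queries. Tabulating the tariff on a grid would take a number exponential in $d\mathcal L$.

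## VII. Conclusions

For a smooth convex total cost on a box, deterministic distributed minimization is at most polynomially more expensive in communication than accurate deterministic evaluation. The polynomial also involves the number of agents and a logarithmic factor. For aggregative problems under Assumption 2, this removes the polynomial dependence of communication on dimension and conditioning, without local convexity or differentiability. The statement fails for nonsmooth total costs.

The results do not improve the dependence on the number of agents, and they require substantial local work. It remains open whether the additive form of $\sigma$ permits communication per link that is also polylogarithmic in $N$. It is also open whether Theorem 10 holds without Assumption 3.

## Appendix A: Proof of Lemma 5

(i) We use the classical center-of-gravity method [19] with finite differences. For $\lambda\in\Delta^N$, let $z(\lambda)$ have blocks $\sum_r\lambda_{ir}y_{ir}$, and put $g(\lambda)=f(z(\lambda))$. All agents maintain the same convex subset of $\Delta^N$, initially the whole set. Volumes are taken in the affine hull of $\Delta^N$.

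At the current centroid $\lambda$, the agents evaluate $F$ at $z=z(\lambda)$. They also evaluate it at the $NR$ points obtained by replacing one block $z_i$ with $z_i+h(y_{ir}-z_i)$. By (6), the difference quotients $\tilde a_{ir}$ approximate the slopes within $2h+Kh/2\le3Kh$.

The agents discard all $\lambda'$ with $\langle\tilde a,\lambda'-\lambda\rangle\ge0$, and stop if nothing remains. A nonempty remainder is relatively open in $\Delta^N$, so it has positive volume. Since $\langle a,\lambda\rangle=0$ and $\|\lambda'-\lambda\|_1\le2N$, each discarded point satisfies

$$
g(\lambda')\ge g(\lambda)+\langle a,\lambda'-\lambda\rangle\ge g(\lambda)-6NKh .
$$

By Lemma 2, after $\lceil3NR\ln(1/h)\rceil$ steps the remaining volume fraction is less than $h^{NR}$. Let $\lambda^*$ minimize $g$. The set $(1-h)\lambda^*+h\Delta^N$ has volume fraction at least $h^{NR}$, and $g\le\min g+hK$ on it. One of its points has therefore been discarded.

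Consequently, the centroid $\lambda$ with the smallest observed $F$ satisfies

$$
g(\lambda)\le\min g+hK+6NKh+2\eta .
$$

Round each entry of $(1-h)\lambda_i$ up to a multiple of $h^2$. The entries then sum to at most $1-h+Rh^2\le1$. Add the deficit to the first entry.

The result lies in $\Delta_h^N$ and has the form $(1-h)\lambda+h\lambda''$ with $\lambda''\in\Delta^N$. Its cost exceeds $g(\lambda)$ by at most $hK$. The total error is at most $10NKh$, which is at most $\gamma^2/(2K)$ by (3) and $R\ge N$.

(ii) Move $z_i$ a fraction $t=\gamma/K\le1$ of the way toward $y_{ir}$. The new point is in $Y$, so (6) gives

$$
t\,a_{ir}(z)+Kt^2/2\ge-\gamma^2/(2K).
$$

Thus $a_{ir}(z)\ge-\gamma$. ∎

## Appendix B: Proof of Lemma 11

Identify subsets with vectors $u\in\{0,1\}^R$, and let $Q=|\mathcal S|^{-1}\sum_{u\in\mathcal S}uu^\top$. Let $W$ be spanned by the eigenvectors of $Q$ with eigenvalues at most $1/(9R^2)$. Write $j=\dim W$, and let $\Pi$ be the orthogonal projection onto $W$.

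Take an $R\times j$ basis matrix of $W$, and choose a set $J$ of $j$ rows maximizing the absolute determinant. By Cramer's rule, $W$ has a basis $(w^r)_{r\in J}$ that restricts to the standard basis on $J$ and satisfies $\|w^r\|_\infty\le1$. If $j=0$, take $J=\emptyset$.

The mean of $\|\Pi u\|^2$ over $\mathcal S$ is at most $1/(9R)$. At least half of the vectors in $\mathcal S$ therefore satisfy $\|\Pi u\|^2\le2/(9R)$. For these vectors and each $r\in J$,

$$
\Big|u_r+\sum_{t\notin J}w^r_tu_t\Big|=|\langle w^r,\Pi u\rangle|\le\sqrt{2/9}<\tfrac12 .
$$

Such a vector is determined by its coordinates outside $J$. Hence $2^{R-k-1}\le2^{R-j}$, that is, $j\le k+1$.

Now let $v$ satisfy the inequalities of the lemma for $\mathcal S$ and this $J$. Then $v^\top Qv\le1$, so $\|v-\Pi v\|\le3R$. The coordinates of $\Pi v$ in $J$ are thus at most $1+3R$ in absolute value. Expanding $\Pi v$ in the basis $(w^r)$ gives

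$$
\|v\|_\infty\le R(1+3R)+3R\le7R^2 .
$$

Enlarging $J$ to size $k+1$ preserves the conclusion. ∎
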